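\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newcommand{\innerp}[1]{\langle {#1} \rangle}
\newcommand{\norm}[1]{\|{#1}\|_2}
\newcommand{\norms}[1]{\|{#1}\|}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{\top}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vA}{{\mathbf A}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
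\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}


\begin{document}
\baselineskip 16pt
\title[Stable recovery from a subsampled convolution]{Stable recovery from $(1+\varepsilon)s$ samples of a random convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct partial random circulant matrices with as few as $m=\lceil(1+\varepsilon)s\rceil$ rows from which any fixed $s$-sparse vector in $\R^n$ is recovered with high probability. The decoder converges linearly and each step costs $O(n\log n)$ operations. We assume $s\ge\log^8n$ and $(1+\varepsilon)s\le m\lesssim_\varepsilon n/\log^5n$. The generator is a Gaussian vector multiplied by a periodic envelope, and the rows are drawn at random from a Bohr set. Arbitrary measurement noise is amplified by at most $K_\varepsilon(n/s)^{\alpha s/m}$, where $\alpha$ depends only on $\varepsilon$, and one can take $\alpha=1+\varepsilon$ once $m/s$ is large. No normalized matrix and no decoder allow $m<s$ or $\alpha<1$. Hence, for nonuniform recovery, a single subsampled convolution reaches both information-theoretic limits. Earlier guarantees for random convolutions require at least of the order of $s\log(n/s)$ rows.
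\end{abstract}
\maketitle

\section{Introduction}
\subsection{Compressed sensing}
In compressed sensing \cite{CRT,FR} one observes $\vy=\Psi\vx+\ve$. Here $\Psi\in\R^{m\times d}$ is known, $\ve$ is noise, and the unknown $\vx\in\R^d$ is $s$-sparse, that is, it has at most $s$ nonzero entries. We call a random matrix $\Psi$ \emph{normalized} if $\E\norms{\Psi}_F^2\le d$. We say that a decoder $\Delta:\R^m\to\R^d$ \emph{recovers $\vx$ with amplification $\cA$} if
\begin{equation}\label{eq:amp}
\norm{\Delta(\Psi\vx+\ve)-\vx}\le\cA\norm{\ve}\qquad\text{for all }\ve\in\R^m .
\end{equation}
The usual route to \eqref{eq:amp} is the restricted isometry property (RIP), which asks that $\norm{\Psi\vx}\approx\norm{\vx}$ for all sparse $\vx$. It gives a constant $\cA$ for all sparse vectors at once, and it requires $m\gtrsim s\log(d/s)$.

Fewer measurements suffice if $\vx$ is fixed before the matrix is drawn and a larger $\cA$ is accepted. When $s$ is proportional to $d$, the information-theoretic limit is $m=(1+o(1))s$ \cite{WV}. Following Krzakala et al.\ \cite{KMSSZ}, Donoho, Javanmard and Montanari \cite{DJM} proved that an efficient and robust algorithm reaches this limit when the empirical distribution of the signal is known. For general $s$, Price and Woodruff \cite{PW} showed that $\ell_2/\ell_2$ recovery with approximation factor $\cA$ needs $m\gtrsim s\log(d/s)/\log\cA$, and they matched this up to a factor $\log^*s$.

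The matrices of \cite{DJM} have independent entries, which a physical device can rarely supply. Javanmard and Montanari \cite{JM} therefore looked for realizable sampling schemes with the same rate and gave numerical evidence for one based on Gabor coefficients; see \cite{BSK} for related experiments. We prove that the limits above are reached by one convolution followed by subsampling. This is the measurement model of radar and coded aperture imaging \cite{Romberg}.

\subsection{Related work}
For $\xi\in\R^n$, indexed by $\Z_n$, let $\vA_\xi=(\xi_{t-j})_{t,j\in\Z_n}$ be the circulant matrix with generator $\xi$. For a multiset $\Omega=\{t_1,\ldots,t_m\}$ in $\Z_n$, let $P_\Omega$ extract the coordinates $t_1,\ldots,t_m$. The associated partial circulant matrix is
\[
\Phi_\xi=\frac1{\sqrt m}P_\Omega\vA_\xi .
\]
For $\xi\in\R^{2n-1}$ we also use the Toeplitz matrix $T_\xi=(\xi_{n+t-j})_{1\le t,j\le n}$.

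Romberg \cite{Romberg} obtained the RIP from $m\gtrsim s\log^6n$ random rows of a random convolution. For a fixed $\Omega$ and independent subgaussian $\xi_j$, Krahmer, Mendelson and Rauhut \cite{KMR} improved on \cite{RRT} and reached $m\gtrsim s\log^2s\log^2n$. Our starting point is the work of Huang, Pang and Xu \cite{HPX}. They combined \cite{KMR} with the sampling theorem of Haviv and Regev \cite{HR}, and showed that $m\gtrsim s\log^2s\log n$ random rows suffice for a bounded generator when $s\lesssim n/\log^4n$. For flat orthogonal transforms, the bound of \cite{HR} has since been lowered to the order $s\log s\log(n/s)$ \cite{BIK}. Without using the RIP, Mendelson, Rauhut and Ward \cite{MRW} proved uniform recovery by $\ell_1$-minimization from $m\gtrsim s\log(en/s)$ random rows when $s\lesssim\sqrt{n/\log n}$.

None of these results goes below the order $s\log(n/s)$. Prony's method needs only $2s$ consecutive Fourier coefficients, but its conditioning deteriorates exponentially on clustered supports \cite{Moitra}. To our knowledge, it was not known whether $O(s)$ samples of a convolution allow efficient recovery of an arbitrary fixed $s$-sparse vector with amplification polynomial in $n/s$.

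\subsection{Main results}
Let $\phi(u)=2\dist(u,\Z)\in[0,1]$, and fix $\kappa\ge1$ and $\beta\in(0,1/2]$. Choose independently a uniform $a\in\Z_n$, a uniform $\vartheta\in[0,1]$ and a standard Gaussian vector $g\in\R^n$. Set
\begin{equation}\label{eq:model}
\xi_j=e^{-\kappa\phi(\vartheta+aj/n)}g_j,\qquad B=\{t\in\Z_n:\dist(at/n,\Z)\le\beta\},
\end{equation}
and let $\Omega$ consist of $m$ independent uniform elements of the Bohr set $B$. The signal may be shorter than the generator. For $d\le n$ we identify $\R^d$ with the vectors supported in $\{1,\ldots,d\}$; the case $d=n$ is the usual one. Since $\E\norm{\Phi_\xi\vx}^2\le\norm{\vx}^2$, the matrix is normalized. Throughout, $C$ and $c$ denote positive absolute constants, and $n\ge3$.

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1]$ there are $K\ge1$ and $\rho\in(0,1)$, depending only on $\varepsilon$, with the following property. Suppose that
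\begin{equation}\label{eq:range}
s\ge\log^8n,\qquad(1+\varepsilon)s\le m\le d\le n,\qquad Km\log^5n\le n .
\end{equation}
Put $\alpha=1+\varepsilon$ if $m\ge Ks$, and $\alpha=C\varepsilon^{-14}$ otherwise. There are parameters $\kappa,\beta$ in \eqref{eq:model} and an iterative decoder, using $O(n\log n)$ arithmetic operations per step, such that the following holds for each fixed $s$-sparse $\vx\in\R^d$ with probability at least $1-Ks^{-1/2}$. For all $\ve\in\R^m$, the iterates $\vx^l$ computed from $\vy=\Phi_\xi\vx+\ve$ satisfy
\begin{equation}\label{eq:main}
\norm{\vx^l-\vx}\le K\Big(\frac ds\Big)^{\alpha s/m}\big(\norm{\ve}+\rho^l\norm{\vy}\big),\qquad l\ge0 .
\end{equation}
\end{theorem}

The iterates converge for every $\vy$, so their limit recovers $\vx$ with amplification $K(d/s)^{\alpha s/m}$. The decoder uses no information about the amplitudes of $\vx$ or the size of $\ve$. A power of $d/s$ in \eqref{eq:main} is unavoidable for any matrix. This follows from a standard packing argument, in the spirit of \cite{PW}, which we include because we need its leading constant.

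\begin{prop}\label{pr:lower}
Let $1\le s\le d$. Let $(\Psi,\Delta)$ be a random pair consisting of a normalized $m\times d$ matrix and a decoder. Suppose that each $s$-sparse vector is recovered with amplification $\cA$ with probability at least $1/2$. Then $m\ge s$, and for every $\eta\in(0,1)$,
\[
m\log\big(1+4\cA/\sqrt\eta\big)\ge(1-\eta)s\log(d/s)-4s .
\]
\end{prop}

Thus, as $\cA\to\infty$ and $d/s\to\infty$, every linear scheme needs
\begin{equation}\label{eq:limit}
m\ge(1-o(1))\,s\,\max\Big\{1,\frac{\log(d/s)}{\log\cA}\Big\}.
\end{equation}
In the range \eqref{eq:range}, partial circulant matrices attain \eqref{eq:limit} up to an absolute constant. They attain it up to a factor $1+o(1)$ whenever $\log\cA/\log(d/s)$ tends to $0$ or to $\infty$.

If the support is random, one can keep the uniform sampling of \cite{HPX} and use a Toeplitz matrix with an exponentially decaying generator.

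\begin{theorem}\label{th:toeplitz}
For $\varepsilon\in(0,1]$ and suitable $K,\rho$ depending only on $\varepsilon$, assume \eqref{eq:range} with $d=n$. Let $\xi_j=e^{-\kappa j/n}g_j$ for $1\le j\le2n-1$, where the $g_j$ are independent standard Gaussians. Let $\Omega$ consist of $m$ independent uniform elements of $\{1,\ldots,n\}$. Let $\vx$ be obtained from any $s$-sparse vector by an independent uniform permutation of the coordinates. Then, for a suitable $\kappa$, the conclusion of Theorem \ref{th:main} holds for $m^{-1/2}P_\Omega T_\xi$ with $\alpha=C\varepsilon^{-14}$.
\end{theorem}

The proof of Theorem \ref{th:main} has three parts. First, hard thresholding \cite{BD} with a decreasing threshold, as used for example in \cite{IK}, needs few Gaussian measurements if the entries of the signal are spread over many scales. One can force such a spread by rescaling the columns. This is the power allocation of sparse superposition codes \cite{JB}; the benefit of decaying amplitudes also appears in \cite{WY}.

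Second, the columns of a circulant matrix are shifts of each other and cannot be rescaled separately. However, the envelope in \eqref{eq:model} is almost invariant under shifts by elements of $B$. On the rows in $B$ it therefore acts almost as a column scaling.

Third, we need the sampled convolution to behave like a Gaussian matrix with the same constants, at a size where the RIP fails. As in \cite{HPX}, we study the convolution first and the sampling afterwards. In place of the norm of $\vA_g\vh$, we control the whole empirical distribution of its entries, uniformly over sparse $\vh$. This leads to the comparison result in Theorem \ref{th:comp}.

\begin{remark}
Let $\vx\in\R^d$ be arbitrary, and let $\vx'$ be what remains after its $s$ largest entries are removed. Given $a,\vartheta,\Omega$, the vector $\Phi_\xi\vx'$ is centered Gaussian with $\E\norm{\Phi_\xi\vx'}^2\le\norm{\vx'}^2$. Treating it as noise, we get \eqref{eq:main} with $\norm{\ve}+(2+t)\norm{\vx'}$ in place of $\norm{\ve}$, with probability at least $1-Ks^{-1/2}-e^{-t^2/2}$. This is an $\ell_2/\ell_2$ guarantee of the type studied in \cite{PW}.
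\end{remark}

\begin{remark}
For $d=n$, condition \eqref{eq:range} excludes sparsity proportional to $d$, as does the condition of \cite{HPX}. That regime is covered by a generator of length $n\asymp_\varepsilon d\log^5d$. One then obtains the rate of \cite{DJM} for sparse signals from a single convolution. Recovery is exact when $\ve=0$, and the amplification depends only on $\varepsilon$ and $s/d$.
\end{remark}

\begin{remark}
Unlike an RIP bound, Theorem \ref{th:main} is not uniform in $\vx$, and it cannot be when $m<2s\le d$. The proof uses that $g$ is Gaussian. We have not tried to optimize $K$ or the power of $\varepsilon$.
\end{remark}

\section{Preliminaries}
We write $g*\vh=\vA_g\vh$ and $\widehat\vh(\chi)=\sum_jh_je^{-2\pi\ii\chi j/n}$. For a matrix $M$, the submatrix with columns in $U$ is $M_U$, and its restriction to the rows in $I$ is $M_{I,U}$. The operator norm is $\norms{M}$. The vector $\vh_U$ agrees with $\vh$ on $U$ and vanishes elsewhere. For $\vy\in\R^m$ and $\tau\ge1$, let
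\[
\norms{\vy}_{(p)}=\Big(\frac1m\sum_{i=1}^m\abs{y_i}^p\Big)^{1/p},\qquad\psi_\tau(u)=\max\{-\tau,\min\{u,\tau\}\},
\]
where $\psi_\tau$ acts on vectors entrywise. The letter $K$ denotes constants that depend only on the parameters named in the statement being proved.

We need only the upper half of the RIP theorem for a fixed set of rows.

\begin{theorem}[{\cite[Theorem 4.1]{KMR}}]\label{th:KMR}
Let $g\in\R^n$ be standard Gaussian, let $q\ge3$, and let $B\subset\Z_n$ be a fixed set with $\abs B\ge Cq\log^4n$. With probability at least $1-1/n$, every $q$-sparse $\vh\in\R^n$ satisfies
\[
\frac1{\abs B}\sum_{t\in B}(g*\vh)_t^2\le2\norm{\vh}^2 .
\]
\end{theorem}

We also use Hoeffding's inequality, the bounded differences inequality and the following standard facts \cite{BLM,FR}.
\begin{itemize}
\item[(F1)] If $f$ is $1$-Lipschitz and $g$ is standard Gaussian, then $\PP(f(g)>\E f(g)+t)\le e^{-t^2/2}$.
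\item[(F2)] With probability at least $1-2e^{-t^2/2}$, a $p\times q$ standard Gaussian matrix $G$ satisfies $\sqrt p-\sqrt q-t\le\norm{G\vh}\le\sqrt p+\sqrt q+t$ for all unit vectors $\vh$.
\item[(F3)] If $Z$ is a sum of independent variables with values in $[0,b]$, and $t\ge6\E Z$, then $\PP(Z\ge t)\le2^{-t/b}$.
\item[(F4)] For $0<u\le d$, a $d$-element set has at most $(ed/u)^u$ subsets of size at most $u$.
\end{itemize}

Finally we recall Maurey's empirical method; see \cite{RV}. Suppose that $\norms{\vu}_1\le R$. Consider the random vector that equals $R\operatorname{sgn}(u_j)$ times the $j$th coordinate vector with probability $\abs{u_j}/R$, and is zero with the remaining probability. Its mean is $\vu$. A \emph{Maurey sample of size $p$} is the average of $p$ independent copies of it. If $\vu$ is supported in $J$, the sample lies in a set that depends only on $R,J,p$ and has at most $\binom{2\abs J+p}{p}\le(2\abs J+1)^p$ elements.

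\section{Comparison with Gaussian matrices}
In this section $B$ is any fixed subset of $\Z_n$ with $\abs B\ge\beta n$, where $0<\beta\le1$. Fix a set $S\subset\{1,\ldots,d\}$ of size $s$ and an integer $k$ such that
\[
1\le s\le m,\qquad1\le k\le d\le n,\qquad k\log(ed/k)\le m .
\]
The errors of the decoder will be multiples of vectors in
\[
\cV=\{\vh\in\R^d:\norm{\vh}\le1,\ \abs{\supp\vh\setminus S}\le k\}.
\]
These vectors are $2m$-sparse. Given $\mu\in(0,1]$, $\tau\ge1$ and $M\in\R^{m\times d}$, define
\[
D_M(\vh,\ve)=\vh-\frac\mu mM^\T\psi_\tau(M\vh+\sqrt m\,\ve).
\]
Let $g\in\R^n$ be standard Gaussian, and let $t_1,\ldots,t_m$ be independent uniform elements of $B$, independent of $g$. Put
\[
X=(g_{t_i-j})_{i\le m,\,j\le d}.
\]
Let $G$ be an independent $m\times d$ standard Gaussian matrix.

\begin{theorem}\label{th:comp}
For $\mu,\eta\in(0,1]$ and $\tau\ge1$ there is $K=K(\mu,\tau,\eta)$ such that the following holds when $m\ge\log^8n$ and $n\ge K\beta^{-2}m\log^4n$. Fix a nonempty set $\cK\subset\cV\times\cV$ and put
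\[
F(M)=\sup_{(\vh,\vu)\in\cK}\innerp{D_M(\vh,0),\vu}.
\]
If $\PP(F(G)\le f_0)\ge1/2$, then with probability at least $1-K/m$,
\[
F(X)\le f_0+\eta\qquad\text{and}\qquad\sup_{\vu\in\cV}\norms{X\vu}_{(6/5)}\le C_0,
\]
where $C_0\ge1$ is an absolute constant.
\end{theorem}

The proof needs two lemmas. The first says that one draw of $g$ makes the entries of $g*\vh$ look Gaussian for all sparse $\vh$ at once. A law of this kind for many independent Hadamard blocks was proved in \cite{CN}. The decomposition into levels is borrowed from \cite{Bourgain,HR}. Here it is applied in frequency, where it produces independent pieces.

\begin{lemma}\label{le:law}
For $R\ge1$ and $\zeta\in(0,1)$ there is $K=K(R,\zeta)$ such that the following holds when $q\ge3$ and $n\ge K\beta^{-2}q\log^4n$. With probability at least $1-2/n$, every $q$-sparse $\vh\in\R^n$ with $\norm{\vh}\le R$ satisfies
\[
\Big|\frac1{\abs B}\sum_{t\in B}e^{\ii(g*\vh)_t}-e^{-\norm{\vh}^2/2}\Big|\le\zeta .
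\]
\end{lemma}

\begin{proof}
Put $\nu=\zeta\sqrt\beta/(14R)$ and $\lambda_l=2^{-l}R\sqrt q$. Let $L$ be the least index with $\lambda_L\le\nu$. Then $L\le K\log n$.

We have $\norms{\vh}_1\le R\sqrt q$. By Hoeffding's inequality and a union bound over the frequencies, some Maurey sample $\vh_l$ of size $\lceil C4^l\nu^{-2}\log n\rceil$ satisfies
\[
\norms{\widehat\vh-\widehat\vh_l}_\infty\le\nu\lambda_l .
\]
Fix such a choice for every $\vh$ and $1\le l\le L$. As $\vh$ varies, the tuple $(\vh_1,\ldots,\vh_l)$ takes at most $e^{H_l}$ values, where $H_l=C4^l\nu^{-2}\log^2n$.

Define recursively
\[
\Gamma_l=\{\chi\notin\Gamma_1\cup\cdots\cup\Gamma_{l-1}:\abs{\widehat\vh_l(\chi)}\ge\lambda_l\}.
\]
These sets are disjoint and invariant under $\chi\mapsto-\chi$. Let $\vu_l$ be the real vector with $\widehat\vu_l=\widehat\vh_l\mathbf 1_{\Gamma_l}$, and let $\vu=\vu_1+\cdots+\vu_L$. Note that $\vu_l$ is determined by $(\vh_1,\ldots,\vh_l)$. On $\Gamma_l$ we have
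\[
\lambda_l/2\le\abs{\widehat\vh}\le(1+\nu)\lambda_{l-1},
\]
where for $l=1$ we use $\norms{\widehat\vh}_\infty\le\lambda_0$. Outside all the $\Gamma_l$ we have $\abs{\widehat\vh}\le2\nu$. Consequently
\begin{equation}\label{eq:levels}
\norms{\widehat\vu_l}_\infty\le4\lambda_l,\qquad\abs{\widehat\vh-\widehat\vu}^2\le4\nu^2\big(\abs{\widehat\vh}^2+1\big).
\end{equation}
By Parseval's identity, $\norm{\vh-\vu}\le3\nu R$, and so $\norm{\vu}\le2R$. On the event of Theorem \ref{th:KMR} for the set $\Z_n$, we also get
\[
\norm{g*(\vh-\vu)}^2\le4\nu^2\big(\norm{g*\vh}^2+\norm{g}^2\big)\le16\nu^2R^2n .
\]
Hence replacing $\vh$ by $\vu$ changes the expression in the lemma by at most $4\nu R/\sqrt\beta+3\nu R\le\zeta/2$.

Now put $Z_0=1$ and
\[
Z_l=e^{\norm{\vu_1+\cdots+\vu_l}^2/2}\,\frac1{\abs B}\sum_{t\in B}e^{\ii(g*(\vu_1+\cdots+\vu_l))_t}.
\]
It suffices to show that $\abs{Z_L-1}\le\zeta/2$. Fix a tuple $(\vh_1,\ldots,\vh_l)$. The jointly Gaussian vectors $g*\vu_1,\ldots,g*\vu_l$ are uncorrelated, because the spectra are disjoint. They are therefore independent. Condition on the first $l-1$ of them. Since the $\vu_j$ are orthogonal, the conditional mean of $Z_l$ is $Z_{l-1}$.

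By \eqref{eq:levels}, $Z_l$ is conditionally a function of a standard Gaussian vector with Lipschitz constant at most $4e^{2R^2}\lambda_l/\sqrt{\abs B}$. Apply (F1) to its real and imaginary parts, and take a union bound over the tuples. With probability at least $1-4e^{-H_l}$, all tuples satisfy
\[
\abs{Z_l-Z_{l-1}}\le K\lambda_l\sqrt{H_l/\abs B}\le K\sqrt{\frac{q\log^2n}{\beta^2n}} .
\]
The failure probabilities add up to at most $1/n$. Summing over $l\le L$ and using the assumption on $n$ completes the proof.
\end{proof}

The second lemma controls the few large entries that Lemma \ref{le:law} does not see.

\begin{lemma}\label{le:tail}
Let the rows of $M\in\R^{m\times d}$ be independent copies of a random vector $V$. Assume that $\E\innerp{V,\vu}^2\le2$ for $\vu\in\cV$ and that $\max_j\E V_j^4\le81$. Outside an event of probability $C/m$, the bound $\max_j\frac1m\sum_iM_{ij}^4\le500$ implies
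\begin{equation}\label{eq:65}
\sup_{\vu\in\cV}\norms{M\vu}_{(6/5)}\le C_0 .
\end{equation}
\end{lemma}

\begin{proof}
We treat $\vu_S$ and $\vu_{S^c}$ separately. So let $\vu\in\cV$ be $q$-sparse and supported in $J$, where $(q,J)$ is $(s,S)$ or $(k,\{1,\ldots,d\})$. In both cases $\norms{\vu}_1\le\sqrt q$ and $q\log(e\abs J/q)\le m$. Let $P$ be the law of $V$, and let $P_m$ be the empirical measure of the rows. Since $6/5<5/4$, it is enough to prove
\begin{equation}\label{eq:weak}
P_m\big(\abs{\innerp{\cdot,\vu}}>3\lambda\big)\le C\lambda^{-5/4},\qquad\lambda=1,2,4,\ldots.
\end{equation}
By convexity, $\int\innerp{\cdot,\vu}^4dP_m\le500q^2$. This gives \eqref{eq:weak} for $\lambda>q^{3/4}$.

Let $\lambda\le q^{3/4}$, and let $\widetilde\vu$ be a Maurey sample of size $p=\lceil q\lambda^{-4/3}\rceil$. For every $\vz\in\R^d$, expanding the fourth power gives
\[
\E\innerp{\vz,\widetilde\vu-\vu}^4\le C\frac{q^2}{p^2}\sum_j\frac{\abs{u_j}}{\sqrt q}z_j^4 .
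\]
Integrate this against $P+P_m$ and apply Markov's inequality. We find a value of $\widetilde\vu$ for which
\begin{equation}\label{eq:maurey}
(P+P_m)\big(\abs{\innerp{\cdot,\widetilde\vu-\vu}}>\lambda\big)\le C\lambda^{-4/3}.
\end{equation}
Together with the second moment assumption, this gives
\begin{equation}\label{eq:cand}
P\big(\abs{\innerp{\cdot,\widetilde\vu}}>2\lambda\big)\le C\lambda^{-4/3}.
\end{equation}

The possible values of $\widetilde\vu$ that satisfy \eqref{eq:cand} form a deterministic set. The logarithm of its size is at most
\[
p\log(3e\abs J/p)\le Cm\lambda^{-4/3}(1+\log\lambda)\le Cm\lambda^{-5/4}.
\]
By (F3) and a union bound, all of them satisfy $P_m(\abs{\innerp{\cdot,\widetilde\vu}}>2\lambda)\le C'\lambda^{-5/4}$, except with probability
\[
\exp(-m\lambda^{-5/4})\le\exp(-m^{1/16}).
\]
With \eqref{eq:maurey} this proves \eqref{eq:weak}. There are at most $1+\log_2m$ values of $\lambda$ to consider, so the total failure probability is at most $C/m$.
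\end{proof}

We now replace the rows one at a time. The use of a soft maximum together with a polynomial approximation follows the universality argument of Montanari and Saeed \cite{MS}.

\begin{proof}[Proof of Theorem \ref{th:comp}]
By taking $K$ large we may assume that $n$, and hence $m$, is large.

\emph{Step 1: moments.} We have $\abs B\ge Km\log^4n$. Apply Theorem \ref{th:KMR} to $B$, and (F1) to the $\ell_4$ norm. With probability at least $1-C/n$, the vector $g$ satisfies
\[
\sup_{\vu\in\cV}\frac1{\abs B}\sum_{t\in B}(g*\vu)_t^2\le2,\qquad
\max_j\frac1{\abs B}\sum_{t\in B}g_{t-j}^4\le81,\qquad\norms{g}_\infty\le3\sqrt{\log n}.
\]
Fix such a $g$. The rows of $X$ are then independent and satisfy the assumptions of Lemma \ref{le:tail}. The empirical fourth moments of all columns are at most $500$ with probability at least $1-1/n$. This follows from (F3) for $X$ and from (F1) for $G$. Hence both $X$ and $G$ satisfy \eqref{eq:65} with probability at least $1-C/m$.

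\emph{Step 2: discretization.} Let $\sigma\ge1$ and $f(x,y)=\mu\psi_\tau(x)\psi_\sigma(y)$. Write $M_i$ for the $i$th row of $M$. If $M$ satisfies \eqref{eq:65}, then for $\vh,\vu\in\cV$ the number $\innerp{D_M(\vh,0),\vu}$ is within $\tau C_0^{6/5}\sigma^{-1/5}$ of
\[
Q_M(\vh,\vu)=\innerp{\vh,\vu}-\frac1m\sum_{i=1}^mf\big(\innerp{M_i,\vh},\innerp{M_i,\vu}\big).
\]
Partition $\cK$ according to the supports of $\vh_{S^c}$ and $\vu_{S^c}$. Take a $\delta$-net of each part for the norm $\max\{\norm{\vh},\norm{\vu}\}$. The union $\cN\subset\cK$ of these nets has at most $e^{2m}(3/\delta)^{4m}$ elements. Each point of $\cK$ differs from a point of $\cN$ by an element of $\delta\cV\times\delta\cV$. Under \eqref{eq:65}, this changes $Q_M$ by at most $(2+(\sigma+\tau)C_0)\delta$. Put
\[
\widetilde F(M)=\frac1{\lambda m}\log\sum_{(\vh,\vu)\in\cN}e^{\lambda mQ_M(\vh,\vu)} .
\]
This is within $\log\abs{\cN}/(\lambda m)$ of $\max_{\cN}Q_M$. Choose $\sigma$, then $\delta$, then $\lambda$, depending only on $\tau$ and $\eta$, so that
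\begin{equation}\label{eq:soft}
\abs{F(M)-\widetilde F(M)}\le\eta/5\qquad\text{whenever $M$ satisfies \eqref{eq:65}.}
\end{equation}
Changing one row changes $\widetilde F$ by at most $2\tau\sigma/m$. By the bounded differences inequality, for $M=G$ and for $M=X$ with $g$ fixed,
\begin{equation}\label{eq:conc}
\PP\big(\abs{\widetilde F(M)-\E\widetilde F(M)}>\eta/5\big)\le2e^{-m/K}.
\end{equation}

\emph{Step 3: replacement.} Fix all rows of $M$ except one, which we call $V$. Up to an additive term that does not depend on $V$, the quantity $\lambda m\widetilde F(M)$ equals $\log I(V)$, where
\[
I(V)=\int e^{-\lambda f(\innerp{V,\vh},\innerp{V,\vu})}\,d\pi(\vh,\vu)
\]
and $\pi$ is a probability measure on $\cN$ determined by the other rows. We claim that, after excluding a further set of $g$ of probability $2/n$,
\begin{equation}\label{eq:swap}
\abs{\E\log I(X_1)-\E\log I(G_1)}\le\lambda\eta/5\qquad\text{for every }\pi .
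\end{equation}

The values of $I$ lie in $[e^{-\lambda\tau\sigma},e^{\lambda\tau\sigma}]$. On this interval, approximate the logarithm within $\lambda\eta/20$ by a polynomial of some degree $r_0\ge1$. It remains to make $\abs{\E I(X_1)^r-\E I(G_1)^r}$ smaller than a prescribed positive constant for $r\le r_0$. Now $I(V)^r$ is an average, with respect to $\pi^{\otimes r}$, of
\[
H_r\big(\innerp{V,\vh_1},\innerp{V,\vu_1},\ldots,\innerp{V,\vh_r},\innerp{V,\vu_r}\big),
\]
where $H_r(x_1,y_1,\ldots,x_r,y_r)=\prod_{j\le r}e^{-\lambda f(x_j,y_j)}$ is a fixed bounded continuous function.

For $V=X_1$ and for $V=G_1$, each argument of $H_r$ has second moment at most $2$. So the vector of arguments leaves a sufficiently large fixed cube with arbitrarily small probability. Extend $H_r$ from this cube to a continuous periodic function with the same bound. By Fej\'er's theorem, there is a trigonometric polynomial that is bounded by $\norms{H_r}_\infty$ everywhere and is as close to $H_r$ on the cube as we wish. We may therefore replace $H_r$ by this polynomial.

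Each of its finitely many terms is a constant times $e^{\ii\innerp{V,\vh}}$, where $\vh$ is a linear combination of $2r$ members of $\cV$ with fixed coefficients. Thus $\vh$ is $4r_0m$-sparse and $\norm{\vh}\le R$. The number $R$, the polynomials and the required accuracy depend only on $\mu,\tau,\eta$. Finally,
\[
\E e^{\ii\innerp{X_1,\vh}}=\frac1{\abs B}\sum_{t\in B}e^{\ii(g*\vh)_t},\qquad\E e^{\ii\innerp{G_1,\vh}}=e^{-\norm{\vh}^2/2}.
\]
Lemma \ref{le:law}, with $q=4r_0m$ and a sufficiently small $\zeta=\zeta(\mu,\tau,\eta)$, now gives \eqref{eq:swap}.

Replacing the $m$ rows in turn, we obtain $\abs{\E\widetilde F(X)-\E\widetilde F(G)}\le\eta/5$. The hypothesis on $F(G)$, together with \eqref{eq:soft} and \eqref{eq:conc}, gives $\E\widetilde F(G)\le f_0+2\eta/5$. Applying \eqref{eq:soft} and \eqref{eq:conc} to $X$, we get $F(X)\le f_0+\eta$ with the stated probability.
\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:toeplitz}}
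We first describe the decoder and the vectors on which it succeeds. We then check its hypothesis for Gaussian matrices and transfer it to convolutions.

\begin{definition}
A vector $\vv$ is $b$-spread if $\sum_{j:\abs{v_j}\le t}v_j^2\le bt^2$ for all $t>0$.
\end{definition}

Let $Y\in\R^{m\times d}$, and let $\rho_1,\rho_2,\omega>0$ and $\rho\in[1/2,1)$. Let $\mathsf H_\theta$ set to zero all entries of modulus at most $\theta$. Given $\vy\ne0$, put $\vz^0=0$ and $r_l=2\rho^l\norm{\vy}/\omega$, and compute
\begin{equation}\label{eq:alg}
\vz^{l+1}=\mathsf H_{\rho_2r_l/\sqrt k}\Big(\vz^l+\frac{\mu r_l}mY^\T\psi_\tau\Big(\frac{\sqrt m\,\vy-Y\vz^l}{r_l}\Big)\Big).
\end{equation}
If this vector is farther than $2r_l$ from $\vz^l$, reject it and set $\vz^{l+1}=\vz^l$. For $\vy=0$ all iterates are zero. The rejection rule makes the sequence converge for every input. For the analysis, put
\[
\cH=\{\vh\in\cV:\norm{\vh_{S^c}}\le2\rho_1\}.
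\]
Below, $E$ always ranges over the subsets of $\{1,\ldots,d\}\setminus S$ with at most $k$ elements.

\begin{prop}\label{pr:decoder}
Suppose that for all $\vh\in\cH$, all $E$ and all $\norm{\ve}\le\omega$,
\begin{equation}\label{eq:P}
\norm{D_Y(\vh,\ve)_{S\cup E}}\le\rho_1,\qquad\norm{D_Y(\vh,\ve)_E}\le\rho_2 .
\end{equation}
Suppose also that, for some $\Lambda>0$,
\begin{equation}\label{eq:contract}
(1+1/\Lambda)^2\rho_1^2+(1+\Lambda)^2\rho_2^2\,b/k\le\rho^2 .
\end{equation}
Let $\vv$ be $b$-spread and supported in $S$. Then for every $\ve\in\R^m$, the iterates computed from $\vy=m^{-1/2}Y\vv+\ve$ satisfy
\[
\norm{\vz^l-\vv}\le r_l+\frac{6\norm{\ve}}{\omega(1-\rho)} .
\]
\end{prop}

\begin{proof}
For $\vy\ne0$ put $\vh^l=(\vv-\vz^l)/r_l$. We first show that $\vh^l\in\cH$ and $\norm{\ve}\le\omega r_l$ imply $\vh^{l+1}\in\cH$.

Write $D=D_Y(\vh^l,\ve/r_l)$ and $\theta=\rho_2r_l/\sqrt k$. The vector thresholded in \eqref{eq:alg} is $\vv-r_lD$. By the second bound in \eqref{eq:P}, fewer than $k$ of its entries outside $S$ survive. Let $E$ be the set of these entries. A surviving entry has error $r_l\abs{D_j}$. A deleted entry $j\in S$ has error $\abs{v_j}$, and it satisfies $r_l\abs{D_j}\ge\abs{v_j}-\theta$. So either $\abs{v_j}\le(1+\Lambda)\theta$, or $\abs{v_j}\le(1+1/\Lambda)r_l\abs{D_j}$. The squared error after thresholding is therefore at most
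\[
(1+1/\Lambda)^2r_l^2\norm{D_{S\cup E}}^2+b(1+\Lambda)^2\theta^2\le\rho^2r_l^2=r_{l+1}^2 .
\]
In particular the step is not rejected. Also $\norm{\vh^{l+1}_{S^c}}\le\rho_1/\rho\le2\rho_1$, so $\vh^{l+1}\in\cH$.

Next, every unit vector $\vh$ supported in $S$ has $\norm{m^{-1/2}Y\vh}>\omega$. Otherwise the identity $D_Y(\vh,-m^{-1/2}Y\vh)=\vh$ would contradict \eqref{eq:P}, since $\rho_1<1$. Hence
\[
\norm{\vv}\le(\norm{\vy}+\norm{\ve})/\omega .
\]
If $\norm{\ve}\ge\norm{\vy}$, the result follows from this bound and $\norm{\vz^l}\le2r_0/(1-\rho)$.

Otherwise $\vh^0\in\cH$. Let $l_*$ be the first index with $\omega r_{l_*}<\norm{\ve}$, with $l_*=\infty$ if $\ve=0$. By induction, $\norm{\vz^l-\vv}\le r_l$ for $l\le l_*$. For $l>l_*$, the rejection rule gives
\[
\norm{\vz^l-\vv}\le r_{l_*}+\frac{2r_{l_*}}{1-\rho}\le\frac{3\norm{\ve}}{\omega(1-\rho)} .\qedhere
\]
\end{proof}

The random envelope makes any fixed signal spread. Let $W$ be the diagonal matrix with entries $w_j=e^{-\kappa\phi(\vartheta-aj/n)}$, $1\le j\le d$.

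\begin{lemma}\label{le:spread}
Let $\vx\in\R^d$ be $s$-sparse and let $\gamma\in(0,1)$. With probability at least $1-C\gamma^{-5}\kappa^3s^{-1}\log n$, the vector $W\vx$ is $b$-spread with $b=(1+\gamma)s/(2\kappa)$.
\end{lemma}

\begin{proof}
Put $\vv=W\vx$ and $\eta=\gamma/10$. For $l\in\Z$, let $N_l$ count the $j\in\supp\vx$ with $\log\abs{v_j}\in(\eta(l-1),\eta l]$. Summing a geometric series, and using $1-e^{-2\eta}\ge2\eta e^{-2\eta}$, we get
\begin{equation}\label{eq:geom}
\sum_{j:\abs{v_j}\le t}v_j^2\le\frac{e^{4\eta}}{2\eta}\,t^2\max_lN_l\qquad\text{for all }t>0 .
\end{equation}
We can write $N_l=\sum_j\mathbf 1_{A_{jl}}(\vartheta-aj/n)$, where $A_{jl}\subset\R/\Z$ is a union of at most two arcs of total length at most $\eta/\kappa$. Hence $\E N_l\le s\eta/\kappa$. For each $j$, at most $3\kappa/\eta$ of the sets $A_{jl}$ are nonempty.

For $p\ne0$, the $p$th Fourier coefficient of $\mathbf 1_{A_{jl}}$ has modulus at most $1/\abs p$. Let $o$ be the order of $j-j'$ in $\Z_n$. Compute the covariance of the terms $j$ and $j'$ by Parseval's identity in $\vartheta$, and then average over $a$. Only the nonzero multiples $p$ of $o$ remain, so the covariance has modulus at most $4/o^2$. At most $o$ elements of $\Z_n$ have order $o$. Thus the sum over $j'$ is at most $4\sum_{o\le n}1/o\le8\log n$, and
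\[
\sum_l\Var N_l\le24\,s\kappa\eta^{-1}\log n .
\]
By Chebyshev's inequality, $\max_lN_l\le(1+\eta)s\eta/\kappa$ except with probability $24\eta^{-5}\kappa^3s^{-1}\log n$. Since $(1+\eta)e^{4\eta}\le1+\gamma$, the lemma follows from \eqref{eq:geom}.
\end{proof}

\begin{lemma}\label{le:gauss}
Let $0<\gamma\le10^{-3}$, $k\le\gamma^2m$ and $k\log(ed/k)\le\gamma m$. Write $D=D_G(\vh,0)$. If $m$ is large in terms of $\gamma$, each of the following holds with probability at least $1/2$, simultaneously for all $\vh\in\cV$ and all $E$.
\begin{itemize}
\item[(a)] Let $\varepsilon\in(0,1]$, $m\ge(1+\varepsilon)s$, $\gamma=\varepsilon^2/1000$, $\tau=3/\gamma$ and $\mu=(\varepsilon/72)^2$. Then $\norm{D_{S\cup E}}\le1-4\delta$, where $\delta=10^{-7}\varepsilon^4$.
\item[(b)] Let $s\le\gamma^2m$, $\tau=2/\gamma^2$ and $\mu=1$. Then, for an absolute constant $C_1\ge1$,
\[
\norm{D_{S\cup E}}\le C_1\sqrt\gamma,\qquad\norm{D_E}\le\sqrt{2\gamma}+C_1\big(\gamma+\sqrt\gamma\norm{\vh_{S^c}}\big).
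\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $U=S\cup E\cup\supp\vh$. By (F4) there are at most $e^{\gamma m}$ sets $E$ and at most $e^{2\gamma m}$ sets $U$.

(a) We have $\abs U\le(1-\varepsilon/2+2\gamma^2)m$. There are at most $e^{\gamma m}$ sets $I$ of rows with $\abs I\ge(1-\gamma^2)m$. Apply (F2) with $t=3\sqrt{\gamma m}$ and take a union bound. For all such $I,U$ and all $\vh$ supported in $U$, we get $\norms{G_U}\le3\sqrt m$ and
\[
\norm{G_{I,U}\vh}\ge\big(\varepsilon/4-2\gamma^2-3\sqrt\gamma\big)\sqrt m\norm{\vh}\ge\frac\varepsilon8\sqrt m\norm{\vh}.
\]
For $\vh\in\cV$, at most $9m/\tau^2=\gamma^2m$ entries of $G\vh$ exceed $\tau$ in modulus. Taking $I$ to be the remaining rows gives $\innerp{G\vh,\psi_\tau(G\vh)}\ge\varepsilon^2m\norm{\vh}^2/64$. Also $\norm{G_U^\T\psi_\tau(G\vh)}\le9m\norm{\vh}$. Therefore
\[
\norm{D_U}^2\le\Big(1-\frac{\mu\varepsilon^2}{32}+81\mu^2\Big)\norm{\vh}^2\le1-\frac{\varepsilon^4}{576^2}\le(1-4\delta)^2 .
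\]

(b) Now $\abs U\le3\gamma^2m$. There are at most $e^{\gamma^2m}$ sets $I$ of rows with $\abs I\le\gamma^4m$. By (F2) and union bounds, with probability tending to one, all such $I,U$ satisfy
\[
\norms{\mathrm{Id}-G_U^\T G_U/m}\le C\sqrt\gamma,\qquad\norms{G_U}\le2\sqrt m,\qquad\norms{G_S}\le(1+2\gamma)\sqrt m,
\]
\[
\norms{G_{I,S}}\le4\gamma\sqrt m,\qquad\norms{G_{I,U}}\le4\sqrt{\gamma m}.
\]
For $\vh\in\cV$, the set $I=\{i:\abs{(G\vh)_i}>\tau\}$ has at most $\gamma^4m$ elements. Hence
\[
\norm{G\vh-\psi_\tau(G\vh)}\le\norm{G_{I,U}\vh}\le4\sqrt m\big(\gamma+\sqrt\gamma\norm{\vh_{S^c}}\big).
\]
We have
\[
D_U=(\mathrm{Id}-G_U^\T G_U/m)\vh+\frac1mG_U^\T\big(G\vh-\psi_\tau(G\vh)\big),
\]
which gives the first bound. Splitting $\vh=\vh_S+\vh_{S^c}$ in the first term also gives
\[
\norm{D_E}\le\frac1m\norms{G_E^\T G_S}+C\big(\gamma+\sqrt\gamma\norm{\vh_{S^c}}\big).
\]
Condition on $G_S$, and let the columns of $O$ be an orthonormal basis of its range. Then $G_E^\T O$ is an $\abs E\times s$ standard Gaussian matrix. Apply (F2) with $t=(\sqrt{2\gamma}+\gamma)\sqrt m$. Except with probability $2e^{-\gamma^2m/2}$, all $E$ satisfy $\norms{G_E^\T O}\le(\sqrt{2\gamma}+3\gamma)\sqrt m$. Since $\norms{G_E^\T G_S}\le\norms{G_E^\T O}\norms{G_S}$, the second bound follows.
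\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{eq:range}, we may assume that $n,s,m$ are large in terms of $\varepsilon$. Let $S\supset\supp\vx$ have exactly $s$ elements.

\emph{Step 1: parameters.} Let $\gamma=\gamma(\varepsilon)\le10^{-3}$ be as specified below. Choose $L_0=L_0(\gamma)\ge1/\gamma$ such that $\log(eL/\gamma)\le\gamma L/2$ for all $L\ge L_0$. Put
\[
L=(1+\gamma)\log(d/s)+L_0,\qquad k=\lfloor\gamma m/L\rfloor .
\]
Then $(1-\gamma)\gamma m/L\le k\le\gamma^2m$, and
\[
k\log\frac{ed}k\le\frac{\gamma m}L\Big(\log\frac ds+\log\frac{eL}\gamma\Big)\le\gamma m .
\]
We make two choices of the remaining parameters.

(a) In general, take $\gamma,\tau,\mu,\delta$ from Lemma \ref{le:gauss}(a), and set
\[
\rho_1=\rho_2=1-3\delta,\qquad\Lambda=1/\delta,\qquad\kappa=1+\frac{8Ls}{\delta^3\gamma m},\qquad b=\frac s\kappa .
\]
Then $b/k\le\delta^3/4$. The left side of \eqref{eq:contract} is at most $(1-2\delta)^2+\delta\le(1-\delta)^2$, so we can take $\rho=1-\delta$. Moreover $e^\kappa\le K(d/s)^{C\varepsilon^{-14}s/m}$.

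(b) If $s\le\gamma^2m$, take $\tau,\mu$ from Lemma \ref{le:gauss}(b), and set
\[
\rho_1=2C_1\sqrt\gamma,\qquad\rho_2=\sqrt{2\gamma}+(4C_1^2+C_1+1)\gamma,\qquad\Lambda=\gamma^{1/4},
\]
\[
\kappa=1+\Big(1+\frac\varepsilon2\Big)\frac{Ls}m,\qquad b=\frac{(1+\gamma)s}{2\kappa}.
\]
If $\gamma$ is small in terms of $\varepsilon$, the left side of \eqref{eq:contract} is at most
\[
C\sqrt\gamma+(1+C\gamma^{1/4})\frac{Ls}{\kappa m}\le1-\frac\varepsilon4 .
\]
So we can take $\rho=\sqrt{1-\varepsilon/4}$. For small $\gamma$ we also have $e^\kappa\le K(d/s)^{(1+\varepsilon)s/m}$.

In both cases Lemma \ref{le:gauss} provides a margin $\eta_0>0$, namely $\delta$ in (a) and $\gamma$ in (b). That is, with probability at least $1/2$, the matrix $G$ satisfies \eqref{eq:P} for $\ve=0$ with the bounds $\rho_1-\eta_0$ and $\rho_2-\eta_0$. Choose $\omega=\omega(\varepsilon)\in(0,1)$ with
\begin{equation}\label{eq:omega}
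\tau\omega+2\tau C_0(2\omega)^{1/5}\le\eta_0/2,
\end{equation}
and put $\beta=c\omega^2/\kappa^2$ for a small absolute constant $c$.

\emph{Step 2: the matrix without the envelope.} Since $s\le m\le d\le n$, we have $\kappa\le K\log(en/m)$. By Lemma \ref{le:spread} and $s\ge\log^8n$, the vector $\vv=W\vx$ is $b$-spread with probability at least $1-Ks^{-1/2}$. Fix $a$ and $\vartheta$ for which this holds.

By averaging, some arc of length $\beta$ contains $at/n$ for at least $\beta n$ values of $t$. Subtracting one of these values from all of them shows that $\abs B\ge\beta n$. We also have $\beta^{-2}\le K\log^4(en/m)\le K(n/m)^{1/5}$. So the last condition in \eqref{eq:range}, with a large enough constant, implies the condition on $n$ in Theorem \ref{th:comp}.

Apply that theorem with $\eta=\eta_0/2$, once to $\cK=\cH\times\cV$ and once to $\cK=\cH\times\{\vu\in\cV:\vu_S=0\}$. With probability at least $1-K/m$, the matrix $X$ satisfies \eqref{eq:65}, and for all $\vh\in\cH$ and all $E$,
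\begin{equation}\label{eq:PX}
\norm{D_X(\vh,0)_{S\cup E}}\le\rho_1-\eta_0/2,\qquad\norm{D_X(\vh,0)_E}\le\rho_2-\eta_0/2 .
\end{equation}

\emph{Step 3: the envelope acts as a column scaling.} On $\R^d$ we have $\Phi_\xi=m^{-1/2}YW$, where
\[
Y_{ij}=X_{ij}\,e^{f_i(\vartheta-aj/n)},\qquad f_i(u)=\kappa\big(\phi(u)-\phi(u+at_i/n)\big).
\]
For $p\ne0$, the $p$th Fourier coefficient of $\phi$ has modulus at most $p^{-2}$. Since $t_i\in B$, that of $f_i$ has modulus at most
\[
\kappa p^{-2}\min\{2,2\pi\abs p\beta\}\le C\kappa\sqrt\beta\,\abs p^{-3/2}.
\]
This bound does not depend on $i$, and $f_i$ has mean zero. Expanding the exponential in a power series, we obtain
\[
e^{f_i(u)}-1=\sum_{p\in\Z}c_{ip}e^{2\pi\ii pu},\qquad\sum_p\max_i\abs{c_{ip}}\le e^{C\kappa\sqrt\beta}-1\le\frac\omega{2C_0}.
\]
For $\vu\in\cV$, let $\vu^{(p)}$ have entries $e^{2\pi\ii p(\vartheta-aj/n)}u_j$. Its real and imaginary parts lie in $\cV$, and
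\[
((Y-X)\vu)_i=\sum_pc_{ip}(X\vu^{(p)})_i .
\]
So \eqref{eq:65} gives $\norms{(Y-X)\vu}_{(6/5)}\le\omega$ for all $\vu\in\cV$.

The function $\psi_\tau$ is $1$-Lipschitz and bounded by $\tau$. Hence
\[
\norms{\psi_\tau(\vz)-\psi_\tau(\vz')}_{(6)}\le2\tau\norms{\vz-\vz'}_{(6/5)}^{1/5}.
\]
Also $\norms{\sqrt m\,\ve}_{(6/5)}\le\norm{\ve}$. For $\vh,\vu\in\cV$ and $\norm{\ve}\le\omega$, H\"older's inequality now gives
\begin{align*}
\abs{\innerp{D_Y(\vh,\ve)-D_X(\vh,0),\vu}}
&\le\tau\norms{(Y-X)\vu}_{(1)}\\
&\quad+\norms{\psi_\tau(Y\vh+\sqrt m\,\ve)-\psi_\tau(X\vh)}_{(6)}\norms{X\vu}_{(6/5)}\\
&\le\tau\omega+2\tau C_0(2\omega)^{1/5}.
\end{align*}
By \eqref{eq:omega} and \eqref{eq:PX}, the matrix $Y$ satisfies \eqref{eq:P}.

\emph{Step 4: decoding.} We have $\vy=m^{-1/2}Y\vv+\ve$. Run \eqref{eq:alg} and set $\vx^l=W^{-1}\vz^l$. Since $\norms{W^{-1}}\le e^\kappa$, Proposition \ref{pr:decoder} gives \eqref{eq:main}. None of the parameters depends on $\vx$ or $S$. Multiplication by $Y=\sqrt m\,\Phi_\xi W^{-1}$ or by its transpose takes $O(n\log n)$ operations with the fast Fourier transform.
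\end{proof}

\begin{proof}[Proof of Theorem \ref{th:toeplitz}]
Use the parameters of case (a) above, with $d=n$. Here the envelope factors exactly:
\[
(T_\xi)_{tj}=e^{-\kappa t/n}\,g_{n+t-j}\,w_j,\qquad w_j=e^{-\kappa(n-j)/n}.
\]
Multiply the $i$th measurement by $e^{\kappa t_i/n}$. This increases $\norm{\vy}$ and $\norm{\ve}$ by a factor of at most $e^\kappa$. The noiseless data become $m^{-1/2}X\vv$, where $v_j=w_jx_j$ and $X$ is the matrix of Section 3 for the group $\Z_{2n}$ and the set $B=\{n+1,\ldots,2n\}$.

For large $n$ we have $m\ge\log^8(2n)$. Condition on $\vx$ and apply Theorem \ref{th:comp} with $\beta=1/2$. This gives \eqref{eq:PX}. The last estimate of Step 3, with $Y=X$, then gives \eqref{eq:P}.

It remains to check that $\vv$ is $(s/\kappa)$-spread. Define $N_l$ as in Lemma \ref{le:spread}, with $\eta=1/10$. A given nonzero entry contributes to $N_l$ when its random position falls in a set of at most $\eta n/\kappa+1$ integers. Hence $\E N_l\le1.1\,s\eta/\kappa$ for large $n$. Under a uniform permutation, two such events for different entries, with probabilities $p$ and $p'$, have covariance at most $pp'/(n-1)$. So $\Var N_l\le2\E N_l$, and $\sum_l\Var N_l\le2s$. By Chebyshev's inequality, $\max_lN_l\le1.2\,s\eta/\kappa$ except with probability $C\kappa^2/s$. Since $0.6e^{0.4}<1$, the claim follows from \eqref{eq:geom}.

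Proposition \ref{pr:decoder} now gives \eqref{eq:main} with the factor $Ke^{2\kappa}$, which is of the required form.
\end{proof}

\section{Proof of Proposition \ref{pr:lower}}
\begin{proof}
Let $\vx$ be standard Gaussian on the first $s$ coordinates. By Fubini's theorem, some realization of $(\Psi,\Delta)$ recovers a subset of $\R^s$ of positive measure, and $\Psi$ is injective on this subset. If $m<s$, the subset would meet each line parallel to a kernel vector at most once, and would have measure zero. Hence $m\ge s$.

Now let $\vx$ be uniform among the $2^s\binom ds$ vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Then $\E\norm{\Psi\vx}^2\le1$, so $\PP(\norm{\Psi\vx}>2)\le1/4$. Thus, for some realization of $(\Psi,\Delta)$, at least a quarter of these vectors are recovered with amplification $\cA$ and satisfy $\norm{\Psi\vx}\le2$.

For a given $\vx$, the number of such vectors $\vx'$ with $\abs{\supp\vx'\setminus\supp\vx}\le\eta s$ is at most
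\[
4^s\Big(\frac{ed}{\eta s}\Big)^{\eta s}\le(4e)^s(d/s)^{\eta s}.
\]
A greedy selection therefore gives at least $e^{-4s}(d/s)^{(1-\eta)s}$ recovered vectors with mutual distances at least $\sqrt\eta$. For two of them, apply \eqref{eq:amp} at the midpoint of $\Psi\vx$ and $\Psi\vx'$. This gives $\norm{\vx-\vx'}\le\cA\norm{\Psi\vx-\Psi\vx'}$. Their images are thus $(\sqrt\eta/\cA)$-separated points in the ball of radius $2$ in $\R^m$. By comparing volumes, there are at most $(1+4\cA/\sqrt\eta)^m$ of them. Taking logarithms completes the proof.
\end{proof}

\end{document}
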